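# How Many Centroids Does a Simplex Grid Need? A Hardy–Ramanujan Law for Sparse Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-Edge framework fills a quantum register by adding centroids to the lattice points of a simplex with $D$ components. We determine how much this padding can refine the grid. Adding every centroid lowers the squared interior covering radius from about $D/4$ to about $D/12$, but multiplies the number of points by about $D$. We prove that if only a fraction $1/h$ of the centroids is kept, the best permutation-invariant choice has squared radius
$$\frac D{12}+\Big(\frac3{\pi^2}+o(1)\Big)\frac{\log^2h}{D},$$
provided that $\log\log D\ll\log h\ll D$ and the resolution is at least $D^4h$. A vanishing proportion of extra states therefore shrinks the radius by a factor $\sqrt3-o(1)$. Selecting whole centroid types costs order $h^2/D$ instead. The proofs also give the exact covering radii of a two-parameter family of Coxeter lattices and sharp asymptotics for multiple coverings by $A_n^*$.

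## 1. Introduction

A generative model for multivariate extremes must describe a distribution on the angular simplex. On a finite register, it does so through a grid. Zhang, Recchia, Lu and Chen [1] start from the natural lattice and add centroids until the number of points, or of permutation orbits, is a power of two. They leave the choice of centroids free. Their mesh estimate uses only the fact that extra points cannot increase the covering radius.

The centroids can do much more. With all of them present, the worst rounding error in the interior falls by a factor close to $\sqrt3$. However, the full set is about $D$ times larger than the lattice, while padding to the next power of two less than doubles it. This raises a question: *how much of the refinement survives when most centroids are left out?*

We show that almost all of it survives, and we find the loss with its leading constant. The constant comes from the growth of the partition function. Around a deep hole of the full grid, the sites are indexed by integer partitions, and this limits how sparse a selection can be. The main step is the converse: on the exponential scale, no point of space has fewer nearby sites than this count predicts.

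### 1.1 Related literature

#### 1.1.1 Which subsets of the full grid have known covering radii?

The natural lattice and the full grid are pieces of $A_{D-1}$ and $A_{D-1}^*$, whose covering radii are classical [2, Ch. 4, §6]. The lattices between them are the Coxeter lattices [3]. Baranovskii [4] and Anzin [5] found the covering radii of individual Coxeter lattices. Dutour Sikirić, Schürmann and Vallentin [6] computed further cases by machine, and Ahrend and Dutour Sikirić [7] report recent coverings in low dimensions. These are the closest earlier results, and they treat one dimension at a time. We know of no earlier bound for arbitrary subsets of $A_{D-1}^*$ of prescribed density.

#### 1.1.2 Do general covering theorems settle the question?

Rogers [8] constructed coverings of $\mathbb R^n$ of density $O(n\log n)$, and a recent preprint [9] obtains this order with lattices. These coverings are exponentially thinner than $A_n^*$, but their centres are not confined to a given set. They do not say what a selection of centroids can achieve.

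#### 1.1.3 An answer through partitions and a maximum principle

Several of our tools are borrowed. Rounding $x+t\mathbf 1$ as $t$ varies underlies nearest-point algorithms for $A_n^*$ [10]. The correspondence between lattice vectors and partitions is the abacus description of cores [11]. Random selection followed by repair goes back to Rogers [8], and the link between ideal quantum gases and partitions is classical [12]. Our comparison function follows the idea, familiar from Caffarelli and Silvestre [13], of realizing a nonlocal operator as a boundary derivative for a local equation. The new ingredient is a maximum principle that finds a single shift $t$ at which randomized rounding has both small error and large entropy.

### 1.2 Structure of the Paper

Section 2 formulates the problem. Section 3 states the results for whole types and for general selections. Section 4 derives consequences, and Section 5 discusses limitations. The main proofs are in the Appendix. All logarithms are natural.

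## 2. A Covering Problem for the Augmented Grid

### 2.1 Lattice Points and Centroids

As in [1], let
$$\mathcal X_N=\Big\{k\in\mathbb Z_{\ge0}^D:\sum_ik_i=N\Big\},\qquad \mathcal T_N=\bigcup_{m=1}^{D-1}\Big(\mathcal X_{N-m}+\frac mD\mathbf 1\Big).$$
The $m$th set in the union consists of the *centroids of type* $m$. Lattice points have type $0$. An *augmented grid* is a set $\mathcal Q=\mathcal X_N\cup\mathcal C$, where $\mathcal C\subseteq\mathcal T_N$ is invariant under the group $S_D$ of coordinate permutations.

Let $P$ be the orthogonal projection onto $V=\{x\in\mathbb R^D:\sum_i x_i=0\}$. Put
$$\Lambda=\mathbb Z^D\cap V=A_{D-1},\qquad \Lambda^*=P\mathbb Z^D=A_{D-1}^*.$$
Then $\mathcal X_N\cup\mathcal T_N$ is exactly the set of nonnegative points of $Ne_1+\Lambda^*$. The squared covering radii of $\Lambda$ and $\Lambda^*$ are $\lfloor D^2/4\rfloor/D$ and $(D^2-1)/(12D)$, respectively [2].

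### 2.2 The Interior Mesh

**Definition 1 (Mesh and excess).** For $N\ge2D^2$, let $\Delta_N^\circ=\{x:\sum_i x_i=N,\ x_i\ge D\text{ for all }i\}$. The *interior mesh* and the *excess* of $\mathcal Q$ are
$$\mu(\mathcal Q)=\max_{x\in\Delta_N^\circ}\operatorname{dist}(x,\mathcal Q),\qquad \mathcal E(\mathcal Q)=D\mu(\mathcal Q)^2-\frac{D^2}{12}.$$
We write $\mathcal E^*(D,N,h)$ for the least excess of an augmented grid with at most $(D/h)|\mathcal X_N|$ centroids.

On the unit simplex, the corresponding rounding error is $\mu(\mathcal Q)/N$. As $N\to\infty$, the omitted boundary layer has vanishing relative volume, and the centroid budget is a fraction $1/h$ of the full grid. The full grid has excess $-1/12$, and the lattice has excess about $D^2/6$.

If $\mathcal Q$ is a union of whole types, then $\mu(\mathcal Q)$ is the covering radius of the corresponding union of cosets of $\Lambda$. Indeed, the nearest site to a point of $\Delta_N^\circ$ is within $\sqrt D/2$ of it and is therefore nonnegative. Conversely, every point of the hyperplane has a $\Lambda$-translate within $\sqrt D/2$ of the barycentre, hence in $\Delta_N^\circ$.

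## 3. The Cost of Omitting Centroids

### 3.1 The Quadratic Barrier for Whole Types

The simplest rule keeps some types in full and discards the others.

**Theorem 1 (Whole types).** *Let $N\ge2D^2$. Let $\mathcal Q$ consist of all points whose type lies in $\mathcal M\subseteq\mathbb Z/D\mathbb Z$, where $0\in\mathcal M$. Put $h=D/|\mathcal M|$, and let $g_{\max}$ be the largest cyclic gap of $\mathcal M$. Then*
$$\frac{h^2}6-\frac h4\le\mathcal E(\mathcal Q)\le\frac{g_{\max}^2}2 .$$
*The upper bound is attained when $h$ is an even integer, $3h\mid D$, and $\mathcal M$ consists of the multiples of $h$. For these parameters, the Coxeter lattice $A_{D-1}^{D/h}$ has squared covering radius exactly*
$$\frac D{12}+\frac{h^2}{2D}.$$

The proof is in Appendix B. Nearly equal spacing gives $g_{\max}=\lceil h\rceil$, so the best excess has order $h^2$ for $h\ge2$. In particular, a bounded number of whole types cannot bring the mesh within a factor $1+o(1)$ of that of the full grid.

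### 3.2 Escaping the Barrier Orbit by Orbit

Selecting individual orbits replaces $h$ by its logarithm.

**Theorem 2 (Hardy–Ramanujan law).** *For every $\varepsilon>0$ there is a constant $C$ with the following property. If*
$$D\ge C,\qquad C\log\log D\le\log h\le D/C,\qquad N\ge D^4h,$$
*then*
$$\Big(\frac3{\pi^2}-\varepsilon\Big)\log^2h\le\mathcal E^*(D,N,h)\le\Big(\frac3{\pi^2}+\varepsilon\Big)\log^2h .$$

The lower bound is proved in Appendix C and does not use permutation invariance. The upper bound rests on a local statement about $\Lambda^*$.

**Definition 2 (Pattern).** Let $I\subsetneq\{1,\dots,D\}$. Let $\mathcal F$ be the set of $0$–$1$ vectors supported on $I$ that lie in a given closed half-space. We call $P\mathcal F$ a *pattern of width* $|I|$. Since $I$ is a proper subset, $|P\mathcal F|=|\mathcal F|$.

**Proposition 1 (Local abundance).** *For every $\eta\in(0,1/12)$ there is $C_0$ such that the following holds whenever $C_0\le s\le D/C_0$. Every closed ball in $V$ of squared radius*
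$$\frac D{12}+\frac{3s^2}{\pi^2D}$$
*contains a $\Lambda^*$-translate of a pattern with width at most $\lceil s^2\rceil$ and at least $e^{(1-5\eta)s}$ points.*

There are few patterns of small width, so a sparse random set meets almost every translate of every large one. Appendices D and E prove the proposition and deduce the upper bound.

## 4. Consequences

### 4.1 What Are the Spare Basis States Worth?

**Corollary 1 (Refinement by padding).** *For all large $D$ and all $N\ge N_0(D)$, some augmented grid has at most $1+1/D$ times as many orbits as $\mathcal X_N$ and satisfies*
$$\mu(\mathcal Q)^2\le\frac D{12}+\frac{2\log^2D}{D}.$$
*A natural lattice with no larger interior rounding error on the unit simplex has at least $(1-o(1))3^{(D-1)/2}$ times as many orbits, as $D\to\infty$.*

*Proof.* Apply Theorem 2 with $h=2D^2$. For fixed $D$, only $O(N^{D-2})$ sites have two equal coordinates. Thus $\mathcal X_N$ has asymptotically $|\mathcal X_N|/D!\sim c_DN^{D-1}$ orbits, and the centroids add a proportion of at most $1/(2D)+o(1)$ as $N\to\infty$. A natural lattice matching the error $\mu(\mathcal Q)/N$ needs resolution at least $\sqrt3\,N\,(1-O(D^{-2}\log^2D))$. Raising the ratio of resolutions to the power $D-1$ gives the claim. ∎

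So whenever the unused states of the orbit register number at least $1/D$ of the used ones, they provide a refinement that would cost about $0.79(D-1)$ more qubits if obtained by raising the resolution.

### 4.2 How Many Sites Must a Ball Contain?

Let $\mu_j$ be the least radius such that every closed ball of that radius in $V$ contains at least $j$ points of $A_{D-1}^*$.

**Corollary 2 (Multiple coverings).** *If $\log D=o(\log j)$ and $\log j=o(D)$, then*
$$\mu_j^2=\frac D{12}+\Big(\frac3{\pi^2}+o(1)\Big)\frac{\log^2j}{D}.$$

*Proof.* Proposition 1 gives the upper bound. For the lower bound, apply Lemma 1 below with $U=0$ and $\gamma=2$. By (4), for each integer $K\ge0$ some ball of squared radius $D/12+2K/D$ contains at most $D(K+1)e^{\pi\sqrt{2K/3}}$ points. ∎

## 5. Discussion

The way centroids are chosen changes the cost of thinning from order $h^2$ to $(3/\pi^2)\log^2h$. Permutation invariance, which the orbit encoding requires, costs nothing to leading order.

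The results concern worst-case rounding error away from the boundary and at high resolution. They do not apply to coarse settings such as $D=30$, $N=6$ in [1], and they do not bound training error. The optimal selection is obtained by a probabilistic argument. We have not determined the sharp trade-off when $\log h$ is proportional to $D$ or is $O(\log\log D)$. The best constant for whole types, between $1/6$ and $1/2$, also remains open.

# Appendix

## A. Setup and Notation

For $x\in V$ and $v\in\Lambda^*$, put $e(x,v)=D|x-v|^2-D^2/12$. The *class* of $v=Pz$ is $\sum_i z_i$ modulo $D$. This is the negative of the type, and the sign does not affect Theorem 1.

If $z\in\mathbb Z^D$ has sum $m$, then Pythagoras' theorem gives, for every real $c$,
$$e(x,Pz)=D\Big|x+\frac cD\mathbf 1-z\Big|^2-\frac{D^2}{12}-(m-c)^2.\tag{1}$$

### A.1 The Rounding Profile

Fix $x\in V$ and define
$$f(c)=D\sum_{i=1}^D\operatorname{dist}\Big(x_i+\frac cD,\mathbb Z\Big)^2-\frac{D^2}{12}.$$
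This function is $D$-periodic and has mean zero. The *thresholds* of coordinate $i$ are the points of $D(\frac12-x_i+\mathbb Z)$. Let $\mathcal A$ be the multiset of all thresholds. It has $D$ elements per period, and
$$f''=2-2\sum_{a\in\mathcal A}\delta_a .\tag{2}$$

Given $c$, let $z$ be a nearest integer vector to $x+(c/D)\mathbf 1$, and let $m$ be its sum. Let $b_i\le D/2$ be the distance from $c$ to the nearest threshold of coordinate $i$. *Switching* coordinate $i$ replaces $z_i$ by a second-nearest integer $z_i+\sigma_i$, where $\sigma_i=\pm1$. This raises the first term of (1) by $2b_i$. Hence the point $v_\xi\in\Lambda^*$ obtained by switching the support of $\xi\in\{0,1\}^D$ satisfies
$$e(x,v_\xi)=f(c)+2\sum_i b_i\xi_i-\Big(m-c+\sum_i\sigma_i\xi_i\Big)^2.\tag{3}$$

### A.2 Partitions and Test Points

Write $v\in\Lambda^*$ uniquely as $Pz$ with $z\in\mathbb Z^D$ and $m=\sum_i z_i\in\{0,\dots,D-1\}$. List the set
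$$\mathcal S(z)=\{i+lD:\ 1\le i\le D,\ l\in\mathbb Z,\ l<z_i\}$$
in decreasing order as $(m+1-j+\lambda_j)_{j\ge1}$. The sequence $\lambda$ is nonincreasing and eventually zero, so it is a partition. The pair $(m,\lambda)$ determines $v$. We call $|\lambda|$ the *weight* of $v$.

The partition function satisfies $p(k)\le e^{\pi\sqrt{2k/3}}$ [14, Theorem 14.5]. Each class therefore contains at most
$$n_K=(K+1)e^{\pi\sqrt{2K/3}}\tag{4}$$
points of weight at most $K$.

**Lemma 1 (Test points).** *Let $\gamma\ge0$, and let $U:\mathbb Z\to\mathbb R$ be $D$-periodic with $U_{j+1}-2U_j+U_{j-1}\ge\gamma-2$ for all $j$. Put*
$$J(U)=\frac1D\sum_{j=1}^D\Big(\tfrac14(U_j-U_{j-1})^2-U_j\Big).$$
*There is $x\in V\cap[-1,1]^D$ such that every $v$ of class $m$ and weight $k$ satisfies*
$$e(x,v)\ge U_m+\gamma k+J(U)-\tfrac1{12}.$$

*Proof.* Set
$$x_i=\frac{D+1-2i-(U_i-U_{i-1})}{2D},\qquad \omega_j=2j-1+U_j-U_{j-1}.$$
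Then $\omega_{j+1}-\omega_j\ge\gamma\ge0$ and $\omega_{j+D}=\omega_j+2D$. Since $x_i=\frac12-\omega_i/(2D)$, we have $x_1\ge\dots\ge x_D\ge x_1-1$. The coordinates sum to zero, so $|x_i|\le1$. Expanding $|x|^2$ and summing by parts gives
$$D|x|^2=\frac{D^2-1}{12}+U_0+J(U).$$

Raising $z_i$ from $l$ to $l+1$ adds $j=i+lD$ to $\mathcal S(z)$ and adds $\omega_j$ to $D|x-z|^2$. We have $\mathcal S(0)=\mathbb Z_{\le0}$ and $\sum_{j=1}^m\omega_j=m^2+U_m-U_0$. Equation (1) with $c=0$ now gives
$$e(x,v)=U_m+J(U)-\tfrac1{12}+\sum_{j\ge1}\big(\omega_{m+1-j+\lambda_j}-\omega_{m+1-j}\big).$$
The last sum is at least $\gamma|\lambda|$. ∎

## B. Proof of Theorem 1

We regard $\mathcal M$ as a periodic subset of $\mathbb Z$ listing the selected classes.

**Step 1: Upper bound.** Fix $x\in V$, and let $e_0$ be the least value of $e(x,v)$ over the selected classes. As $c$ increases, the coordinate sum of the nearest integer vector rises by one at each threshold, counted with multiplicity. We can therefore list $\mathcal A$ as a nondecreasing sequence $(c_m)_{m\in\mathbb Z}$, with $c_{m+D}=c_m+D$, so that some nearest vector at $c_m$ has sum $m$. By (1),
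$$f(c_m)\ge e_0+(c_m-m)^2\qquad(m\in\mathcal M).$$

Let $m<m'$ be consecutive in $\mathcal M$, and put $g=m'-m$ and $L=c_{m'}-c_m\ge0$. Then $(c_m-m)^2+(c_{m'}-m')^2\ge(L-g)^2/2$. By (2), $f(c)-c^2$ is concave, so
$$
\begin{aligned}
\int_{c_m}^{c_{m'}}f&\ge L\,\frac{f(c_m)+f(c_{m'})}2-\frac{L^3}6
\ge L\Big(e_0+\frac{(L-g)^2}4-\frac{L^2}6\Big)\\
&=L\Big(e_0-\frac{g^2}2+\frac{(L-3g)^2}{12}\Big).
\end{aligned}
$$
Summing over a period gives $0\ge D(e_0-g_{\max}^2/2)$.

**Step 2: Lower bound.** Take $U_j=-\operatorname{dist}(j,\mathcal M)^2$. This is a maximum of sequences with second difference $-2$, so Lemma 1 applies with $\gamma=0$.

A gap of length $g$ contributes $g(g-1)(2g-1)/12$ to $DJ(U)$ if $g$ is odd. It contributes the larger value $g(2g^2+1)/12$ if $g$ is even. The first polynomial is convex for $g\ge1$, and the mean gap is $h$. Thus $J(U)\ge(h-1)(2h-1)/12$. Since $U$ vanishes on $\mathcal M$, the excess is at least $h^2/6-h/4$.

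**Step 3: Equality.** Let $h$ be even with $3h\mid D$. Put $U_j=t(3h-t)$, where $t\in\{0,\dots,3h-1\}$ is the residue of $j-h/2$ modulo $3h$. The second differences are at least $-2$, and $J(U)=-(9h^2-1)/12$. At multiples of $h$ we have $U\ge5h^2/4$. By Lemma 1, the excess is at least $5h^2/4-3h^2/4=h^2/2$. ∎

## C. The Lower Bound in Theorem 2

Fix $\eta\in(0,1/12)$, and take $C$ large in terms of $\eta$. Let $\mathcal Q=\mathcal X_N\cup\mathcal C$ with $|\mathcal C|\le(D/h)|\mathcal X_N|$. Put
$$K=\Big\lfloor\frac3{2\pi^2}(1-\eta)^2\log^2h\Big\rfloor,\qquad\text{so that}\qquad n_K\le(K+1)h^{1-\eta}.$$

**Step 1: A sparsely served location.** Let $\mathcal X'$ be the set of points of $\mathcal X_N$ whose coordinates are all at least $D+1$. Then
$$|\mathcal X'|=|\mathcal X_{N-D(D+1)}|\ge(1-D^3/N)|\mathcal X_N|\ge\tfrac12|\mathcal X_N|.$$
Each centroid has at most $n_K$ representations $t+v$ with $t\in\mathcal X'$ and $v$ of weight at most $K$, because it determines the class of $v$. Hence, for some $t\in\mathcal X'$, at most $2Dn_K/h$ such points $v$ satisfy $t+v\in\mathcal C$. Let $\mathcal B\subseteq\mathbb Z$ be the periodic set formed by their classes and the class $0$.

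**Step 2: Moving away from these classes.** Define
$$U_j=\max\{0,\ 2K-\eta\operatorname{dist}(j,\mathcal B)^2\}.$$
Its second differences are at least $-2\eta$, so Lemma 1 applies with $\gamma=2-2\eta$. Counting the support of $U$ gives
$$J(U)\ge-2K\Big(1+2\sqrt{2K/\eta}\Big)\Big(\frac1D+\frac{2n_K}h\Big)\ge-2\eta K.$$
The last inequality holds for large $C$, because $\sqrt K\le D/C$ and $K^{3/2}h^{-\eta}\to0$ as $h\to\infty$.

Let $x$ be the point given by Lemma 1. Then $t+x\in\Delta_N^\circ$. If $t+v\in\mathcal Q$, then either $v$ has weight greater than $K$, or its class lies in $\mathcal B$, where $U=2K$. In both cases
$$e(x,v)\ge2(1-2\eta)K-\tfrac1{12}.$$
Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. ∎

## D. A Maximum Principle for Randomized Rounding

Let $H(p)=-p\log p-(1-p)\log(1-p)$, and define
$$\phi(u)=H\Big(\frac1{1+e^u}\Big)=\log(1+e^{-u})+\frac u{1+e^u},\qquad G(u,T)=T\log(1+e^{-u/T}).$$
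For $u\ge0$ we have $\phi(u)\le(1+u)e^{-u}\le2e^{-u/2}$.

We will switch a coordinate with probability close to $1/(1+e^{b_i/\tau})$, where $\tau$ is a temperature. Averaging over $c$ controls the error and the entropy separately. To control both at the same $c$, we compare $G$ with a solution of a local equation.

### D.1 The Comparison Function

Let $B(\zeta)=\zeta/(e^\zeta-1)$, which is analytic for $|\operatorname{Im}\zeta|<2\pi$, and let $Z$ be a standard normal variable. For real $u$, define
$$
R(u,T)=\begin{cases}
\displaystyle\frac12\int_{-1}^1B(u+\mathrm i\beta t)\,dt,\quad \beta=\pi\sqrt{3-2T},&1\le T\le\frac32,\\[2mm]
\displaystyle\mathbb E\,B\Big(u+Z\sqrt{\tfrac{2\pi^2}9\big(T^2-\tfrac94\big)}\Big),&T\ge\frac32 .
\end{cases}
$$
Both formulas equal $B(u)$ at $T=3/2$. The first is real, and it is even and analytic in $\beta$. Hence $R$ is smooth on each of the two closed ranges of $T$. It decays exponentially with its derivatives as $u\to+\infty$, locally uniformly in $T$. Since $B(-\zeta)=B(\zeta)+\zeta$,
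$$R(-u,T)=R(u,T)+u.\tag{5}$$

**Lemma 2 (Comparison).** *The function $R$ has the following properties.*

(a) $3R_T=\pi^2\max\{1,2T/3\}\,R_{uu}+(3-2T)_+R_{TT}$ *on each closed range.*

(b) $R(u,1)=G(u,1)$ *and* $R_T(u,1)=\phi(u)$.

(c) $R(u,T)\le G(u,T)$ *for all $T\ge1$.*

*Proof.* (a) For $T\ge3/2$, this is the heat equation. For $T<3/2$, we have $\beta R=\operatorname{Im}\int_0^{u+\mathrm i\beta}B(\zeta)\,d\zeta$, which is harmonic in $(u,\beta)$. Thus $R_{uu}+R_{\beta\beta}+2R_\beta/\beta=0$. Substituting $T=\frac32-\beta^2/(2\pi^2)$ gives (a), and continuity covers $T=3/2$.

(b) For $u>0$, integrate $B(\zeta)=\zeta\sum_{n\ge1}e^{-n\zeta}$ term by term with $\beta=\pi$. This gives
$$R(u,1)=\sum_{n\ge1}\frac{(-1)^{n+1}}ne^{-nu}=G(u,1).$$
The identity extends to all real $u$ by analyticity. Also, $\beta R_\beta=\operatorname{Re}B(u+\mathrm i\beta)-R$, which equals $-\phi(u)$ at $\beta=\pi$. There $R_T=-\pi R_\beta$, so $R_T(u,1)=\phi(u)$.

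(c) Put $d=G-R$. Since $G$ also satisfies (5), the function $d$ is even in $u$ and tends to zero at infinity. In Steps 1 and 2, let $1<T\le3/2$.

**Step 1: The value at zero.** We have
$$R(0,T)=\frac1\beta\int_0^\beta\frac t2\cot\frac t2\,dt=1-\sum_{n\ge1}\alpha_n\beta^{2n},$$
with all $\alpha_n>0$. Hence $R(0,T)$ is concave in $T$. By (b), its tangent at $T=1$ is $T\log2=G(0,T)$. Thus $d(0,T)\ge0$.

**Step 2: One sign change.** Put $\kappa=\sin\beta/\beta$, with $\kappa=1$ at $\beta=0$. From $R_u=\operatorname{Im}B(u+\mathrm i\beta)/\beta$ we obtain, for $u>0$,
$$-2d_u=\frac{\sinh u-\kappa u}{\cosh u-\cos\beta}-\tanh\frac u{2T}.$$
With $y=u/(2T)$ and $\rho=2T-1>1$, this has the sign of
$$
\sinh\rho y+\cos\beta\sinh y-(\rho+1)\kappa y\cosh y=\sum_{n\text{ odd}}\ell_n\frac{y^n}{n!},
$$
where $\ell_n=\rho^n+\cos\beta-(\rho+1)\kappa n$.

We claim that $\ell_1\le\ell_3\le\cdots$. The product $\prod_{n\ge2}(1-t/n^2)$ is convex on $[0,1]$ and has endpoint values $1$ and $1/2$. It is therefore at most $1-t/2$. At $t=\beta^2/\pi^2=2-\rho$, Euler's sine product gives
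$$2\kappa\le(1-t)(2-t)=\rho(\rho-1).$$
Consequently $\ell_{n+2}-\ell_n=(\rho+1)\big(\rho^n(\rho-1)-2\kappa\big)\ge0$, as claimed.

Since $\ell_n\to\infty$, there is a first odd index $n_0$ with $\ell_{n_0}>0$. The series divided by $y^{n_0}$ is increasing for $y>0$. Thus $d(\cdot,T)$ increases on a possibly empty initial interval of $[0,\infty)$ and then decreases to zero. With Step 1, this proves $d\ge0$.

**Step 3: The range $T\ge3/2$.** With $p=1/(1+e^{u/T})$, we have $G_T=H(p)$ and $TG_{uu}=p(1-p)$. The bound $-\log p\ge(1-p)+(1-p)^2/2$, applied to $p$ and $1-p$, gives $H(p)\ge\frac52p(1-p)$. Since $5/2>2\pi^2/9$,
$$d_T\ge\frac{2\pi^2}9\,T\,d_{uu}.$$
We know that $d\ge0$ at $T=3/2$, and that $d$ vanishes at infinity locally uniformly in $T$. The minimum principle for the heat equation gives $d\ge0$. ∎

### D.2 Choosing a Shift and a Temperature

**Lemma 3 (A good shift).** *For every $x\in V$ and $s>0$, there are $c\in\mathbb R$ and $\tau>0$ such that the numbers $p_a=1/(1+e^{|a-c|/\tau})$ satisfy*
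$$\sum_{a\in\mathcal A}H(p_a)=s,\qquad f(c)+2\sum_{a\in\mathcal A}|a-c|\,p_a\le\frac{3s^2}{\pi^2}-2(\tau-s)_+^2 .\tag{6}$$

*Proof.* Put $\theta=3s/\pi^2$ and $\nu(T)=\frac{\pi^2}3(2T-1)+\frac{2\pi^2}9(T-\frac32)_+^2$. On $(\mathbb R/D\mathbb Z)\times[1,\infty)$, define
$$
F(c,T)=f(c)+\theta^2\nu(T)-2\theta\sum_{a\in\mathcal A}R\Big(\frac{|a-c|}\theta,T\Big),\qquad
\Sigma(c,T)=\sum_{a\in\mathcal A}\phi\Big(\frac{|a-c|}{\theta T}\Big).
$$

**Step 1: The equation for $F$.** By (5), the term $-2\theta R(|a-c|/\theta,T)$ equals $|a-c|$ plus a smooth function. By (2), these terms cancel the corners of $f$. Hence $F$ is continuous, and it is smooth on each closed range of $T$.

Away from the thresholds $f''=2$. Also $3\nu'=2\pi^2\max\{1,2T/3\}$, and $\nu''=0$ for $T<3/2$. Lemma 2(a) and continuity therefore give
$$3F_T=\pi^2\theta^2\max\{1,2T/3\}\,F_{cc}+(3-2T)_+F_{TT}.\tag{7}$$
Lemma 2(b) gives the boundary identity
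$$F_T(c,1)=2\theta\big(s-\Sigma(c,1)\big).\tag{8}$$

The thresholds have mean density one, and $\int_0^\infty B=\pi^2/6$. So the mean of $F(\cdot,3/2)$ is $\theta^2(2\pi^2/3-4\pi^2/6)=0$. By (7), the mean remains zero for all $T\ge3/2$.

**Step 2: The minimum.** Choose $T_1>3/2$ so large that $\Sigma(\cdot,T_1)>s$ everywhere. Let
$$\Omega=\{(c,T):1\le T\le T_1,\ \Sigma(c,T)\ge s\}.$$
This compact set contains the circle $T=T_1$, so $\min_\Omega F\le0$. For $\delta>0$, take a minimizer of $F+\delta T$ on $\Omega$. We claim that $\Sigma\le s+\delta/(2\theta)$ there.

Suppose $\Sigma>s$ at the minimizer. It is then a local minimizer on the whole strip $1\le T\le T_1$. If $T>1$, we have $F_{cc}\ge0$, and the left derivative satisfies $F_T\le-\delta$. If moreover $T<3/2$, then $F_{TT}\ge0$. This contradicts (7). Hence $T=1$ and $F_T\ge-\delta$, and (8) proves the claim.

Letting $\delta\to0$ along a subsequence, we obtain $(c,T)$ with $\Sigma(c,T)=s$ and $F(c,T)\le0$.

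**Step 3: The error bound.** Put $\tau=\theta T$. Then $\theta G(|a-c|/\theta,T)=\tau H(p_a)-|a-c|p_a$. By Lemma 2(c),
$$
f(c)+2\sum_a|a-c|p_a\le2\tau s-\theta^2\nu(T)=s\theta-\frac{2\pi^2}9\Big(\tau-\frac32\theta\Big)_+^2 .
$$
Since $s\theta=3s^2/\pi^2$, $2\pi^2/9>2$ and $3\theta/2<s$, this implies (6). ∎

## E. The Upper Bound in Theorem 2

### E.1 Proof of Proposition 1

Throughout, $C_0$ is large in terms of $\eta$. Let $x$ be the centre of the ball. Take $c$ and $\tau$ from Lemma 3, and use the notation of (3), with $b_1\le\dots\le b_D$. A point $v$ lies in the ball exactly when $e(x,v)\le3s^2/\pi^2$. Put
$$w=\lceil2s\rceil,\qquad W=\min\{D-1,\lceil s^2\rceil\}.$$

Any family of switches on at most $W$ coordinates that is defined by one linear inequality gives a translate of a pattern. To see this, replace $\xi_i$ by $1-\xi_i$ wherever $\sigma_i=-1$. In particular, since $w\le W$ and $2^w\ge e^s$, it suffices to find a full cube of $w$ switches inside the ball.

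**Step 1: High temperature.** Suppose $\tau\ge2s$ and $\tau^2\ge12sb_w$. Then
$$2(\tau-s)^2\ge\tau^2/2\ge2wb_w.$$
By (3) and (6), all switches of the first $w$ coordinates stay in the ball. We may therefore assume
$$\tau^2\le\max\{4s^2,\,12sb_w\}\le6sD.\tag{9}$$

**Step 2: Distant thresholds.** After the nearest one, the thresholds of a given coordinate lie at distances at least $D/2,\,2D/2,\,3D/2,\dots$ from $c$. By (9), their total contribution to $\sum_aH(p_a)$, over all coordinates, is at most
$$2D\sum_{l\ge1}e^{-l\sqrt{D/s}/10}\le\eta s,$$
because $D/s\ge C_0$. Hence $\sum_{i=1}^D\phi(b_i/\tau)\ge(1-\eta)s$.

**Step 3: A large cluster.** Suppose $\sum_{i>W}\phi(b_i/\tau)>2$. Since $\phi\le\log2$, this forces $W=\lceil s^2\rceil$. Some $M>W$ satisfies $\phi(b_M/\tau)>2M^{-2}$, and so $b_M\le4\tau\log M$. As $b_w\le b_M$, inequality (9) gives $\tau\le48s\log M$. Therefore
$$b_M\le192s\log^2M\le192\sqrt M\log^2M.$$

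Among the first $M$ coordinates, choose $q=\lfloor M/4\rfloor$ with the same sign $\sigma_i$. Switch either all or none of them, so that the expression inside the square in (3) has absolute value at least $q/2$. Now choose $w$ other coordinates among the first $M$. For large $s$ we have $q+w\le M/2$ and $q/2-w\ge M/9$. Every switch of these $w$ coordinates thus gives
$$e(x,v)\le\frac{3s^2}{\pi^2}+Mb_M-\frac{M^2}{81}\le\frac{3s^2}{\pi^2}.$$
This is again a full cube.

**Step 4: The remaining case.** We now have $\sum_{i\le W}\phi(b_i/\tau)\ge(1-2\eta)s$. Put $A=2\sum_a|a-c|p_a>0$ and
$$\mathcal F=\Big\{\xi\in\{0,1\}^W:\ 2\sum_{i\le W}b_i\xi_i\le A\Big\}.$$
By (3) and (6), every $v_\xi$ with $\xi\in\mathcal F$ lies in the ball. It remains to count $\mathcal F$.

Let the $\xi_i$ be independent Bernoulli variables with means $q_i=(1-\eta)/(1+e^{b_i/\tau})$. Markov's inequality gives $\Pr(\xi\in\mathcal F)\ge\eta$. Let $Y$ be minus the logarithm of the probability of the observed vector. By concavity of $H$, its mean satisfies
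$$S=\sum_{i\le W}H(q_i)\ge(1-\eta)(1-2\eta)s.$$
Since $q_i\le1/2$, splitting the sum at $q_i=s^{-3}$ gives
$$\operatorname{Var}Y\le\sum_{i\le W}q_i\log^2(1/q_i)\le3S\log s+9Ws^{-3}\log^2s\le3S\log s+1.$$
By Chebyshev's inequality, $Y\ge(1-\eta)S$ with probability at least $1-\eta/2$. So the vectors of $\mathcal F$ whose probability is at most $e^{-(1-\eta)S}$ have total mass at least $\eta/2$. Therefore
$$|\mathcal F|\ge\tfrac\eta2\,e^{(1-4\eta)s}\ge e^{(1-5\eta)s}.\qquad∎$$

### E.2 Selecting the Centroids

Fix $\eta\in(0,1/12)$, take $C$ large in terms of $\eta$, and put
$$s=\frac{\log h}{1-6\eta},\qquad r^2=\frac D{12}+\frac{3s^2}{\pi^2D}\le\frac D4 .$$
Proposition 1 applies to this $s$. Call a pattern *large* if it has width at most $\lceil s^2\rceil$ and at least $e^{(1-5\eta)s}=he^{\eta s}$ points.

**Step 1: Counting patterns.** The intersection of $\{0,1\}^I$ with a half-space is determined by its size and the sum of its elements [15]. Indeed, it is the only subset of that size that minimizes the sum of the defining linear form. So there are at most $2^{(|I|+1)^2}$ such intersections. There are at most $(D+1)^{\lceil s^2\rceil}$ choices of $I$. Hence there are at most $\exp(s^5\log D)$ large patterns.

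**Step 2: Selection and repair.** Mark each point of $Ne_1+\Lambda^*$ independently with probability $1/(4h)$. Fix one distinguished point in each large pattern. Whenever a translate of a large pattern inside $Ne_1+\Lambda^*$ has no marked point, add its distinguished point. Let $\mathcal Y$ be the set of marked or added points. By Proposition 1, the covering radius of $\mathcal Y$ is at most $r$.

Each pattern has only one translate that can cause a given point to be added. So a given point belongs to $\mathcal Y$ with probability at most
$$\frac1{4h}+\exp\Big(s^5\log D-\frac14e^{\eta s}\Big)\le\frac1{2h}.$$
Here we used $\log D\le e^{s/C}$ and $\log h\le s$.

**Step 3: Symmetrization.** Let $\mathcal C_1$ be the union of the $S_D$-orbits of those centroids in $\mathcal Y$ whose coordinates are strictly decreasing. At most $|\mathcal T_N|/D!$ centroids are strictly decreasing, and $|\mathcal T_N|\le D|\mathcal X_N|$. Hence some realization has
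$$|\mathcal C_1|\le\frac D{2h}|\mathcal X_N|.$$

Let $\mathcal C_2$ consist of all centroids with two coordinates within $\sqrt D$ of each other. Such a centroid is determined by its type, the pair of indices, the integer difference of the two coordinates, and its other $D-2$ coordinates. Since $N\ge D^4h$,
$$|\mathcal C_2|\le D\binom D2(2\sqrt D+1)\binom{N+D-2}{D-2}\le\frac{D^5}{2N}|\mathcal X_N|\le\frac D{2h}|\mathcal X_N|.$$
Thus $\mathcal Q=\mathcal X_N\cup\mathcal C_1\cup\mathcal C_2$ is an augmented grid within the budget.

**Step 4: The mesh.** By symmetry, it suffices to cover points $x\in\Delta_N^\circ$ with $x_1\ge\dots\ge x_D$. Choose $y\in\mathcal Y$ with $|x-y|\le r$. Then $y$ is nonnegative, so it is a lattice point or a centroid. If it is a strictly decreasing centroid, it lies in $\mathcal C_1$. For any other centroid there are $i<j$ with $y_i\le y_j$. Since $x_i\ge x_j$,
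$$0\le y_j-y_i\le\sqrt2\,r\le\sqrt D,$$
and so $y\in\mathcal C_2$. In every case $y\in\mathcal Q$, and therefore
$$\mathcal E(\mathcal Q)\le\frac3{\pi^2}\cdot\frac{\log^2h}{(1-6\eta)^2}.$$
Choosing $\eta$ small in terms of $\varepsilon$ completes the proof of Theorem 2. ∎
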